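# On Undoing the Truncation in Distributed Stochastic k-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed averaging for stochastic $k$-PCA, each of $m$ machines holds $n$ samples in $\mathbb R^d$ and sends the best rank-$k$ approximation of its empirical covariance matrix. The server averages these matrices and discards everything beyond the $k$th eigenvector. We ask what the discarded part contains, and show that for Gaussian data it contains the rest of the covariance matrix.

For every $n$ and $k$, the map from the covariance matrix to its expected rank-$k$ truncation is a bijection. Its inverse is given by a convex program, and we find the exact Lipschitz constant of that inverse. Even with one vector per machine, the average estimates *every* principal subspace at the minimax rate for $m$ raw samples, up to a logarithmic factor. This requires neither a large local sample nor an eigenvalue gap at $k$. If the relative gap at $k$ is constant, or if $n=O(d)$, inverting the map recovers the whole covariance matrix at the rate for $mk$ raw samples.

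## 1 Introduction

Principal Component Analysis (PCA) summarizes a distribution by the leading eigenvalues and eigenvectors of its covariance matrix. When the samples are spread over many machines, a standard approach uses one round of communication. Every machine reports its own leading components, and a server combines the reports.

Garber, Shamir and Srebro [10] analyzed this approach for the first eigenvector. Fan, Wang, Wang and Zhu [9] treated the top $k$ subspace by averaging projection matrices. Bhaskara and Wijewardena [4] proposed averaging the rank-$k$ approximations themselves, which also yields the individual top eigenvalues and eigenvectors. Later work studies other matrix means [11], bias corrections [16], and exact high-dimensional asymptotics [2, 13]. In all of these works, the server estimates at most as many components as a machine sends.

In this paper we show that the average of [4] also determines the components that no machine sent.

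### 1.1 Problem setup and motivation

We write $M_k$ for the best rank-$k$ approximation of $M$, and $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Formal setting.** Each of $m$ machines receives $n$ independent samples from $N(0,A)$. The matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and eigenvectors $u_1,\dots,u_d$. Let $\Delta_r=\lambda_r-\lambda_{r+1}$, and let $\Pi_r$ be the projection onto $u_1,\dots,u_r$. Machine $j$ has empirical covariance $\widehat A^{(j)}$. We assume $k\le n$ and $k<d$, since otherwise nothing is truncated. As in [4], define

$$\widetilde A_k=\frac1m\sum_{j=1}^m\widehat A^{(j)}_k,\qquad A^*=\mathbb E\big[\widehat A^{(j)}_k\big].$$

We write $A^*=\Phi(A)$. The map $\Phi$ is also defined for singular $A$.

**Motivation.** The analysis in [4] treats $A^*-A_k$ as a bias, and shows that it is $O(1/n)$ when $\Delta_k$ is large. However, $A^*$ has full rank, and its small eigenvalues depend on the part of $A$ that was cut off. This suggests the following question.

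> Does $A^*$ determine $A$? If so, how many machines does the server need in order to recover the components beyond the $k$th?

The question arises whenever $k$ is chosen before the spectrum is known. The method of [4] copes with a $k$ that is too large, and we are asking about a $k$ that is too small. It also matters to data holders who release their leading components in the belief that the others stay hidden.

Three earlier results come closest.

- Anderson [1] showed that, for fixed $A$ and $n\to\infty$, the fluctuations of a simple sample eigenvector have a covariance that involves all the other eigenvectors. This is the mechanism behind our results, but the formula does not apply to small samples or small gaps.
- Fan et al. [9] used a sign symmetry to show that the expected *projection* has the same eigenvectors as $A$. They identify the leading $k$ of these under a local accuracy condition.
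- For $n=k=1$, the expected projection is the spatial sign covariance matrix. Dürre, Tyler and Vogel [8] showed that it determines $A$ up to scale, and that it brings the eigenvalues closer together.

We know of no earlier inversion theorem for general $n$ and $k$, and of no finite-sample guarantee for the eigenvectors of $\widetilde A_k$ beyond the $k$th.

### 1.2 Our contributions

Theorem 1 shows that $\Phi$ is a bijection. It preserves the eigenvectors and their order, and it can only *increase* the ratio between a larger and a smaller eigenvalue.

This alone does not give a good estimator, because the trailing eigenvalues may be shrunk by a factor as small as $k/n$. Theorem 2 shows that the noise in $\widetilde A_k$ shrinks along with them. As a result, with high probability the top $r$ eigenspace of $\widetilde A_k$ satisfies

$$\|\widetilde\Pi_r-\Pi_r\|\le C\,\frac{\sqrt{\lambda_r\lambda_{r+1}}}{\Delta_r}\sqrt{\frac{d\log d}{m}}\qquad\text{for all }r<d,$$

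as soon as $m\ge Cd\log d$. This holds for every $n$, $k$ and $A$. When the relative gap at $k$ is constant or $n=O(d)$, we may replace $m$ by $mk$. Proposition 5 shows that the resulting rate cannot be improved in general, apart from the logarithm, however large $n$ is.

Theorem 4 bounds the error of $\Phi^{-1}(\widetilde A_k)$ as an estimate of the whole matrix. The bound has no bias term, so it tends to zero with $m$ for every $n$.

*Remark.* Theorem 4 weakens when $n\gg d$ and the gap at $k$ is also small. For complex Gaussian data and $k=1$, Theorem 10 recovers every eigenvalue with no such loss. We have not proved the analogous statement for real data.

Some assumption on the distribution is needed for inversion. Already for rotation-invariant laws with covariance $I$, the matrix $A^*$ is a multiple of $I$ that depends on the radial law.

## 2 Recovering the full spectrum via distributed averaging

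Let $z_1,\dots,z_d$ be independent standard Gaussian vectors in $\mathbb R^n$. For $\lambda\in[0,\infty)^d$, define

$$\Psi(\lambda)=\mathbb E\Big[\text{sum of the }k\text{ largest eigenvalues of }\sum_{i=1}^d\lambda_iz_iz_i^T\Big].$$

This function is convex and depends only on $d,n,k$. The server can therefore evaluate it without data, for example by simulation. Our guarantees assume exact evaluation.

---

**Algorithm 1** Distributed averaging with inversion (parameter $k$)

**Local:** As in [4], each machine sends its top $k$ empirical eigenvectors, scaled by the square roots of their eigenvalues. Signs are chosen at random.

**Server:** Diagonalize $\widetilde A_k=\sum_i\widetilde\mu_i\widetilde u_i\widetilde u_i^T$. Set $\check\lambda_i=0$ when $\widetilde\mu_i=0$. Choose the other coordinates of $\check\lambda$ to minimize

$$\frac1n\Psi(\lambda)-\sum_{i:\widetilde\mu_i>0}\widetilde\mu_i\log\lambda_i .$$

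Output $\check A=\sum_i\check\lambda_i\widetilde u_i\widetilde u_i^T$.

---

### 2.1 Guarantees for eigenvector and matrix estimation

We begin with the structure of $\Phi$.

**Theorem 1.** *The map $\Phi$ is a bijection of the positive semidefinite cone, and Algorithm 1 outputs $\check A=\Phi^{-1}(\widetilde A_k)$. For positive definite $A$,*

$$A^*=\frac1n\sum_{i=1}^d\tau_i\lambda_i\,u_iu_i^T,\qquad\text{where } n\ge\tau_1\ge\dots\ge\tau_d\ge k. \tag{1}$$

*For all positive semidefinite $A,A'$,*

$$\|A^{1/2}-A'^{1/2}\|_F\le\sqrt{n/k}\;\|\Phi(A)^{1/2}-\Phi(A')^{1/2}\|_F. \tag{2}$$

*The constant $\sqrt{n/k}$ is optimal.*

The remaining statements use the following quantities:

$$\eta=\sqrt{d/n},\qquad \gamma=\Delta_k/\lambda_k,\qquad \omega=\min\{1,\gamma+\eta\},\qquad k_*=\max\{1,k\omega^2\}.$$

We always have $1\le k_*\le k$. If $\gamma=\Omega(1)$ or $n=O(d)$, then $\omega=\Omega(1)$ and $k_*=\Omega(k)$.

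**Theorem 2.** *Let $0<\epsilon\le1/2$. With probability at least $1-2d\exp(-c\,mk_*\epsilon^2/d)$,*

$$(1-\epsilon)A^*\preceq\widetilde A_k\preceq(1+\epsilon)A^*. \tag{3}$$

**Corollary 3.** *Suppose (3) holds. For every $r<d$ with $\Delta_r>0$, the projection $\widetilde\Pi_r$ onto the top $r$ eigenvectors of $\widetilde A_k$ satisfies*

$$\|\widetilde\Pi_r-\Pi_r\|\le4\epsilon\,\frac{\sqrt{\lambda_r\lambda_{r+1}}}{\Delta_r}.$$

The corollary does not use the inversion step. That step is needed for the eigenvalues.

**Theorem 4.** *For every $m\ge1$,*

$$\mathbb E\|\check A^{1/2}-A^{1/2}\|_F^2\le C\,\frac{\lambda_1d^2}{mk_*\omega^2}.$$

*Moreover, there is an absolute constant $C_0$ such that, if $\gamma\ge C_0\eta$, then*

$$\mathbb E\sum_{i\le k}\Big(\sqrt{\check\lambda_i}-\sqrt{\lambda_i}\Big)^2\le C\,\frac{\lambda_1d^2}{mn\gamma^4}.$$

For $\omega=\Omega(1)$, the first bound is $O(\lambda_1d^2/(mk))$. This is the order of the error of the empirical covariance of $mk\ge d$ raw samples at $A=\lambda_1I$. The second bound shows that the leading eigenvalues converge at rate $1/\sqrt{mn}$ for all $m$, with no $1/n$ floor.

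In general, the messages are worth no more than $mk$ samples of the trailing coordinates.

**Proposition 5.** *Fix $d,k,m,n$, and let $A=\mathrm{diag}(\Lambda I_k,A_0)$ with $A_0\succ0$. There is a randomized procedure, not depending on $A_0$, that takes $mk$ independent samples from $N(0,A_0)$ and simulates the $m$ messages with total variation error tending to $0$ as $\Lambda\to\infty$.*

To compare this with Corollary 3, let $d$ be large and $k\le d/2$. Take $A_0=\lambda_{k+2}I+\Delta_{k+1}uu^T$. The standard Fano bound [15] gives a finite set of unit vectors $u$ over which every estimator of $uu^T$ from $mk$ samples has worst-case expected error at least

$$c\min\Big\{1,\ \frac{\sqrt{\lambda_{k+1}\lambda_{k+2}}}{\Delta_{k+1}}\sqrt{\frac d{mk}}\Big\}.$$

By Proposition 5, the same bound applies to every estimator of $\Pi_{k+1}$ from the messages when $\Lambda$ is large. In that case $k_*=k$, so Theorem 2 and Corollary 3 match the bound up to a factor $O(\sqrt{\log d})$.

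## 3 Analysis: from $\widetilde A_k$ back to $A$

**Outline of the argument.** We first show that the factors $\tau_i$ in (1) form the gradient of $\Psi$. Theorem 1 then follows from convexity and symmetry. For Theorem 2, we must show that a single message is rarely much larger than its mean in any direction. Perturbation theory bounds the message from above. The main step is a matching lower bound on the mean, which comes from an exact leave-one-out identity and needs no gap.

Since $\Phi(OAO^T)=O\Phi(A)O^T$ for orthogonal $O$, we work with $A=\mathrm{diag}(\lambda)$. The data matrix of one machine is $A^{1/2}Z$, where $Z\in\mathbb R^{d\times n}$ has rows $z_i^T$. Let

$$B=Z^TAZ=\sum_i\lambda_iz_iz_i^T .$$

Denote its eigenvalues by $\ell_1\ge\dots\ge\ell_n$ and its eigenvectors by $v_1,\dots,v_n$. The nonzero eigenvalues are almost surely distinct. Let $P$ be the projection onto $v_1,\dots,v_k$. The singular value decomposition gives

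$$n\widehat A_k=A^{1/2}ZPZ^TA^{1/2}. \tag{4}$$

Define $\tau_i=\tau_i(\lambda)=\mathbb E\|Pz_i\|^2$. Changing the sign of one $z_i$ leaves $P$ unchanged, so the off-diagonal entries of (4) have mean zero. This is the symmetry argument of [9]. Hence $A^*$ is diagonal, with entries $\mu_i=\lambda_i\tau_i/n$.

### 3.1 Inverting the bias

**Lemma 6.** *On $(0,\infty)^d$, the function $\Psi$ is convex and differentiable, and $\nabla\Psi=\tau$. We have $k\le\tau_i\le n$, and $\lambda_i\ge\lambda_j$ implies $\tau_i\ge\tau_j$.*

*Proof.* By Ky Fan's principle,

$$\ell_1+\dots+\ell_k=\max_Q\sum_i\lambda_i\|Qz_i\|^2,$$

where $Q$ ranges over rank-$k$ orthogonal projections. This expression is convex in $\lambda$. Its maximizer $P$ is almost surely unique, so its gradient is $(\|Pz_i\|^2)_i$. Dominated convergence gives $\nabla\Psi=\tau$. In particular,

$$\sum_i(\lambda_i-\lambda_i')\big(\tau_i(\lambda)-\tau_i(\lambda')\big)\ge0. \tag{5}$$

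The function $\Psi$ is symmetric. Taking $\lambda'$ to be $\lambda$ with coordinates $i,j$ swapped gives $(\lambda_i-\lambda_j)(\tau_i-\tau_j)\ge0$. Symmetry also gives $\tau_i=\tau_j$ when $\lambda_i=\lambda_j$.

Clearly $\tau_i\le n$. Let $P_0$ be a maximizer when the $i$th term is omitted, chosen independently of $z_i$. Adding the optimality inequalities for $P$ and $P_0$ gives $\|Pz_i\|^2\ge\|P_0z_i\|^2$. The right side has mean $k$. $\square$

*Proof of Theorem 1.* Lemma 6 gives (1).

**Surjectivity.** Fix $\mu\in(0,\infty)^d$. The function $\Psi(\lambda)/n-\sum_i\mu_i\log\lambda_i$ is strictly convex. Since $\Psi(\lambda)\ge k\sum_i\lambda_i$, it has a minimizer in the open orthant. At that point $\lambda_i\tau_i/n=\mu_i$ for all $i$.

On a matrix of rank $p<d$, the map $\Phi$ acts within the range as it does in dimension $p$, and it is the identity if $p\le k$. Thus $\Phi$ is onto, and $\Phi(\check A)=\widetilde A_k$.

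**The inequality.** First let $A,A'$ be positive definite, with sorted eigenvalues. Put $s_i=\sqrt{\lambda_i}$ and $t_i=\sqrt{\tau_i}$, and define $s_i',t_i'$ likewise. Then $(nA^*)^{1/2}$ has sorted eigenvalues $s_it_i$, and

$$s_it_i-s_i't_i'=\frac{t_i+t_i'}2(s_i-s_i')+\frac{s_i+s_i'}2(t_i-t_i').$$

When we square this identity, the cross term is $\frac12(\lambda_i-\lambda_i')(\tau_i-\tau_i')$. So (5) gives

$$\sum_i(s_it_i-s_i't_i')^2\ge\sum_i\Big(\frac{t_i+t_i'}2\Big)^2(s_i-s_i')^2\ge k\sum_i(s_i-s_i')^2. \tag{6}$$

To account for the eigenvectors, write $A^{1/2}=\sum_r(s_r-s_{r+1})\Pi_r$ with $s_{d+1}=0$. Expanding the square gives

$$\begin{aligned}\|A^{1/2}-A'^{1/2}\|_F^2={}&\sum_i(s_i-s_i')^2\\&+2\sum_{r,q}(s_r-s_{r+1})(s_q'-s_{q+1}')\big(\min\{r,q\}-\mathrm{Tr}\,\Pi_r\Pi_q'\big).\end{aligned} \tag{7}$$

Every term is nonnegative. The same formula holds for $n\Phi(A)$ and $n\Phi(A')$, with the same projections and with $s_it_i$, $s_i't_i'$ in place of $s_i$, $s_i'$. Since $t_r\ge t_{r+1}$,

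$$s_rt_r-s_{r+1}t_{r+1}\ge t_r(s_r-s_{r+1})\ge\sqrt k\,(s_r-s_{r+1}).$$

Together with (6), this shows that both sums in (7) grow by a factor of at least $k$. This proves (2) for positive definite matrices.

Truncation is continuous at any matrix whose $(k+1)$st eigenvalue is zero or is smaller than the $k$th. Hence $\Phi$ is continuous by dominated convergence. So (2) extends to the closed cone, and it implies injectivity.

**Optimality.** Let $A=\mathrm{diag}(I_k,0)$, and obtain $A'$ by changing the $(k+1)$st diagonal entry to $\delta$. As $\delta\to0$, the $(k+1)$st eigenvalue of $\Phi(A')$ is $(k+o(1))\delta/n$. The first $k$ eigenvalues are equal and the trace lies in $[k,k+\delta]$, so they are $1+O(\delta)$. The ratio of the two sides of (2) therefore tends to $1$. $\square$

### 3.2 Analyzing the variance in relative terms

Define $\rho=\sqrt d+\|(ZZ^T)^{1/2}-\sqrt n\,I\|$. The standard bounds on Gaussian singular values [6] give

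$$\Pr[\rho>2\sqrt d+t]\le2e^{-t^2/2}.$$

So $\mathbb E\rho^{2p}\le p!\,(Cd)^p$ for all integers $p\ge1$. The event $\mathcal G=\{\rho\le6\sqrt d\}$ fails with probability at most $2e^{-8d}$.

Write $\widehat\lambda_a=\ell_a/n$, $Y_{ia}=z_i^Tv_a$ and $D=\mathrm{diag}(\tau)$. Let $Z_\uparrow$ be the first $k$ rows of $Z$, and $Z_\downarrow$ the remaining rows. We use the same arrows for the diagonal blocks of $A$ and $D$. For $a\le k<i$, put

$$w_{ia}=1-\lambda_i/\lambda_a+\eta .$$

The first lemma bounds $Y_{ia}$ from above. Its proof is in Section A.1.

**Lemma 7.** *If $\rho\le\sqrt n/2$, then*

$$\big\|\big((1-\lambda_i/\widehat\lambda_a)Y_{ia}\big)_{i,a\le d}\big\|\le3\rho,\qquad \big\|(w_{ia}Y_{ia})_{a\le k<i}\big\|\le C\rho. \tag{8}$$

*For every value of $\rho$,*

$$\omega\|Z_\downarrow P\|\le C\rho,\qquad \gamma\|Z_\uparrow(I-P)\|\le C\rho. \tag{9}$$

Thus a direction $i$ just below the cut can enter the message amplified by $1/w_{ia}$. The next lemma shows that its mean is amplified by at least as much.

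**Lemma 8.** *Suppose $\eta\le1/50$.*

*(a) For $i>k$, we have $\tau_i\ge c\sum_{b\le k}w_{ib}^{-2}$.*

*(b) We have $\tau_k\ge c\,nk_*/d$. If $\gamma\ge C_0\eta$, for a sufficiently large absolute constant $C_0\ge50$, then $\tau_k\ge cn$.*

*Proof.* (a) Let $(\beta_b,e_b)$, $b\le k$, be the top eigenpairs of $B-\lambda_iz_iz_i^T$, chosen independently of $z_i$. The variables $g_b=z_i^Te_b$ are independent standard Gaussians. By interlacing, almost surely $\ell_b\ge\beta_b>\ell_{k+1}$.

Evaluating $v_a^TBe_b$ in two ways gives the rank-one update relation [5]

$$(\ell_a-\beta_b)\,v_a^Te_b=\lambda_iY_{ia}g_b.$$

Substituting this into $z_i^TPe_b=g_b-\sum_{a>k}Y_{ia}\,v_a^Te_b$, we obtain

$$z_i^TPe_b=g_b\Big(1+\sum_{a>k}\frac{\lambda_iY_{ia}^2}{\beta_b-\ell_a}\Big). \tag{10}$$

All terms in the parentheses are nonnegative, so we may discard any of them.

Work on $\mathcal G$, and suppose that $\|Pz_i\|^2\le n/4$. The total mass $\sum_aY_{ia}^2=\|z_i\|^2$ is at least $3n/4$, and it is carried by the indices $a\le d$. By (8),

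$$\sum_{a\le d}(1-\lambda_i/\widehat\lambda_a)^2Y_{ia}^2\le324d.$$

So the indices with $\lambda_i/\widehat\lambda_a>1+36\eta$ carry mass at most $n/4$. This leaves mass at least $n/4$ on indices $a>k$ with $\widehat\lambda_a\ge(1-36\eta)\lambda_i$.

We also have $\beta_b\le\ell_b\le\|Z\|^2\lambda_b\le(1+13\eta)n\lambda_b$. For the indices just found, it follows that $\beta_b-\ell_a\le49\,n\lambda_bw_{ib}$. The factor in (10) is therefore at least

$$1+\frac{\lambda_i/\lambda_b}{196\,w_{ib}}\ge\frac1{196\,w_{ib}},$$

where we used $w_{ib}+\lambda_i/\lambda_b\ge1$. Bessel's inequality now shows that, everywhere on $\mathcal G$,

$$\|Pz_i\|^2\ge\min\Big\{\frac n4,\ c\sum_{b\le k}g_b^2w_{ib}^{-2}\Big\}.$$

By the Paley–Zygmund inequality, the sum exceeds half its mean with probability at least $1/12$. On the other hand, $\Pr[\mathcal G^c]<1/24$. Finally, $\sum_bw_{ib}^{-2}\le k/\eta^2\le n$. Taking expectations proves (a).

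(b) The range of $P$ contains a unit vector $v$ orthogonal to $z_1,\dots,z_{k-1}$. This vector lies in the row space of $Z$. So on $\mathcal G$,

$$\sum_{i\ge k}\|Pz_i\|^2\ge\|Zv\|^2\ge3n/4.$$

Since the $\tau_i$ are nonincreasing, $\tau_k\ge cn/d$.

It remains to show $\tau_k\ge c\,nk\omega^2/d$. If $\gamma\ge C_0\eta$ and $C_0$ is large enough, then (9) gives $\|(I-P)z_k\|^2\le n/4$ on $\mathcal G$. Hence $\tau_k\ge cn\ge c\,nk\omega^2/d$. If $\gamma<C_0\eta$, then $nk\omega^2/d\le Ck\le C\tau_k$. $\square$

We can now compare one message with its mean. By (4),

$$\Xi:=(A^*)^{-1/2}\widehat A_k(A^*)^{-1/2}=D^{-1/2}ZPZ^TD^{-1/2},\qquad \mathbb E\,\Xi=I.$$

**Lemma 9.** *Almost surely, $\|\Xi\|=\|D^{-1/2}ZP\|^2\le C\rho^2/k_*$.*

*Proof.* If $\rho>\sqrt n/50$, then $\|Z\|\le51\rho$, and the claim follows from $\tau_i\ge k$.

Otherwise $\eta\le1/50$, so Lemmas 7 and 8 apply. For the first $k$ rows, Lemma 8(b) gives

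$$\|D_\uparrow^{-1/2}Z_\uparrow P\|^2\le Cn/\tau_k\le Cd/k_*.$$

For the remaining rows, (9) and $\tau_i\ge k$ give $\|D_\downarrow^{-1/2}Z_\downarrow P\|^2\le C\rho^2/(k\omega^2)$.

This last quantity is also at most $C\rho^2$. Indeed, for unit vectors $x,y$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{a\le k<i}\frac{x_iY_{ia}y_a}{\sqrt{\tau_i}}\Big)^2\le\Big(\sum_{a\le k<i}\frac{x_i^2}{\tau_iw_{ia}^2}\Big)\Big(\sum_{a\le k<i}y_a^2w_{ia}^2Y_{ia}^2\Big).$$

The first factor is at most $C$ by Lemma 8(a). The second is at most $C\rho^2$ by (8). $\square$

*Proof of Theorem 2.* Put $L=d/k_*$, so that $1\le L\le d$. On $\mathcal G$ we have $\Xi^p\preceq(CL)^{p-1}\Xi$. Off $\mathcal G$, Lemma 9 and the Cauchy–Schwarz inequality give

$$\mathbb E\big[\|\Xi\|^p\mathbf 1_{\mathcal G^c}\big]\le p!\,(CL)^pe^{-4d}.$$

Since $Le^{-4d}\le1$, there is an absolute constant $K$ such that $\mathbb E\,\Xi^p\preceq p!\,(KL)^{p-1}I$ for all $p\ge2$. Summing the exponential series gives

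$$\mathbb E\,e^{\theta(\Xi-I)}\preceq e^{2KL\theta^2}I\qquad\text{for }|\theta|\le1/(2KL).$$

For independent symmetric matrices $X_j$ and $\theta>0$, Tropp's bound [14, Theorem 3.6] states that

$$\Pr\Big[\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big]\le e^{-\theta t}\,\mathrm{Tr}\exp\Big(\sum_j\log\mathbb Ee^{\theta X_j}\Big).$$

Apply it to $X_j=\pm(\Xi^{(j)}-I)$ with $t=m\epsilon$ and $\theta=\epsilon/(4KL)$. Each side of (3) then fails with probability at most $d\exp(-m\epsilon^2/(8KL))$. $\square$

*Proof of Corollary 3.* We use a standard argument from relative perturbation theory [12]. Let $U$ hold the top $r$ eigenvectors of $A^*$, and let $M$ be the diagonal matrix of their eigenvalues. By (1), $UU^T=\Pi_r$. Let $\widetilde U,\widetilde M$ hold the bottom $d-r$ eigenpairs of $\widetilde A_k$. With $S=U^T\widetilde U$, we have $\|S\|=\|\widetilde\Pi_r-\Pi_r\|$ and

$$M^{1/2}S\widetilde M^{-1/2}-M^{-1/2}S\widetilde M^{1/2}=U^T(A^*)^{-1/2}(A^*-\widetilde A_k)\widetilde A_k^{-1/2}\widetilde U.$$

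By (3), the right side has norm at most $\epsilon/\sqrt{1-\epsilon}$. The left side has norm at least $(q^{-1/2}-q^{1/2})\|S\|$, where

$$q=\frac{\widetilde\mu_{r+1}}{\mu_r}\le(1+\epsilon)\frac{\mu_{r+1}}{\mu_r}\le(1+\epsilon)\frac{\lambda_{r+1}}{\lambda_r}.$$

The last step uses $\tau_{r+1}\le\tau_r$. If $\epsilon\lambda_{r+1}\le\Delta_r/2$, then $1-q\ge\Delta_r/(2\lambda_r)$ and the claim follows. Otherwise the claimed bound exceeds $1$. $\square$

### 3.3 Estimating the whole matrix

*Proof of Theorem 4.* Put $E=\widetilde A_k-A^*$. We first recall the proof of the matrix comparison between Hellinger and chi-square distances:

$$\|\widetilde A_k^{1/2}-(A^*)^{1/2}\|_F^2\le4\sum_{i,j}\frac{E_{ij}^2}{\mu_i+\mu_j}. \tag{11}$$

For $0\le t<1$, let $M_t=A^*+tE\succeq(1-t)A^*$. In an eigenbasis of $M_t$, with eigenvalues $\nu_i$, the derivative of $M_t^{1/2}$ is obtained by dividing the entries of $E$ by $\sqrt{\nu_i}+\sqrt{\nu_j}$. Therefore

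$$\Big\|\frac d{dt}M_t^{1/2}\Big\|_F^2\le\big\langle E,(M_t\otimes I+I\otimes M_t)^{-1}E\big\rangle\le\frac1{1-t}\sum_{i,j}\frac{E_{ij}^2}{\mu_i+\mu_j}.$$

Taking square roots and integrating over $t$ proves (11).

By (4) and independence across machines, it follows that

$$n\,\mathbb E\|\widetilde A_k^{1/2}-(A^*)^{1/2}\|_F^2\le\frac{4\lambda_1}m\,V,\qquad V:=\sum_{i,j}\frac{\mathrm{Var}(z_i^TPz_j)}{\max\{\tau_i,\tau_j\}}. \tag{12}$$

We claim that $V\le Ckd^2/(k_*\omega^2)$. By Lemma 9 and (9), the pairs with $\max\{i,j\}>k$ contribute at most

$$2\,\mathbb E\|D^{-1/2}ZPZ_\downarrow^T\|_F^2\le2k\,\mathbb E\big[\|D^{-1/2}ZP\|^2\,\|Z_\downarrow P\|^2\big]\le\frac{Ckd^2}{k_*\omega^2}.$$

Now consider the pairs $i,j\le k$. If $\gamma<C_0\eta$, then $\|Z\|\le\sqrt n+\rho\le C\rho/\omega$, and the same calculation applies.

If $\gamma\ge C_0\eta$, then $\tau_k\ge cn$ by Lemma 8(b). Write

$$Z_\uparrow PZ_\uparrow^T-nI=(Z_\uparrow Z_\uparrow^T-nI)-Z_\uparrow(I-P)Z_\uparrow^T .$$

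By (9), these pairs contribute at most

$$\frac Cn\Big(k^2n+\frac{kd^2}{\gamma^4}\Big)\le\frac{Ckd}{\omega^2}.$$

Since $k_*\le d$, the claim follows.

Combining (12) with (2) gives the first bound of the theorem. For the second, the first inequality in (6), together with (7), gives

$$\sum_i\tau_i\Big(\sqrt{\check\lambda_i}-\sqrt{\lambda_i}\Big)^2\le4n\,\|\widetilde A_k^{1/2}-(A^*)^{1/2}\|_F^2 .$$

This extends to singular $\check A$ by continuity. Now use (12), the bound $\tau_i\ge cn$ for $i\le k$, and $k/(k_*\omega^2)\le\gamma^{-4}$. $\square$

## 4 Every eigenvalue from one complex vector

Suppose now that the samples are circularly symmetric complex Gaussian vectors with covariance $A$. Sections 3.1, 3.2 and A.1 carry over with adjoints in place of transposes and squared moduli in place of squares. Only the absolute constants change. In this setting $\Phi^{-1}$ has a stronger stability property.

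**Theorem 10.** *For complex Gaussian data and $k=1$, inequality (3) implies*

$$(1-\epsilon)\lambda_i\le\check\lambda_i\le(1+\epsilon)\lambda_i\qquad\text{for all }i\le d.$$

*Thus, for every $n$ and $A$, one vector from each of $O(d\log d/\epsilon^2)$ machines recovers every eigenvalue to relative error $\epsilon$, with high probability.*

*Proof.* We use the following identity of Baik, Ben Arous and Péché [3], in the form given for all $n,d$ by Dieker and Warren [7]. Let $\xi_{ij}$, for $i\le d$ and $j\le n$, be independent exponential variables of mean one. A *path* is an integer sequence $1=\pi_0\le\pi_1\le\dots\le\pi_d=n$. Its weight in row $i$ is $W_i(\pi)=\sum_{j=\pi_{i-1}}^{\pi_i}\xi_{ij}$. Then $\ell_1$ has the same distribution as the last passage time

$$F(\lambda)=\max_\pi\sum_i\lambda_iW_i(\pi).$$

In particular, $\Psi=\mathbb EF$.

We next uncross two paths. Let $\pi\vee\pi'$ and $\pi\wedge\pi'$ denote their coordinatewise maximum and minimum. Writing $W_i$ as a difference of partial sums shows that

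$$W_i(\pi\vee\pi')+W_i(\pi\wedge\pi')=W_i(\pi)+W_i(\pi').$$

Also $W_1(\pi\vee\pi')\ge W_1(\pi)$ and $W_d(\pi\wedge\pi')\ge W_d(\pi)$.

Fix $\alpha,\beta\ge0$, and let $\mathbf e_i$ denote the coordinate vectors. Choose $\pi$ optimal for $\lambda+\alpha\mathbf e_1+\beta\mathbf e_d$, and $\pi'$ optimal for $\lambda$. Using $\pi\vee\pi'$ and $\pi\wedge\pi'$ as candidate paths gives

$$F(\lambda+\alpha\mathbf e_1)+F(\lambda+\beta\mathbf e_d)\ge F(\lambda+\alpha\mathbf e_1+\beta\mathbf e_d)+F(\lambda).$$

So $\tau_1=\partial_1\Psi$ is nonincreasing in $\lambda_d$. We assumed no ordering of $\lambda$, and $\Psi$ is symmetric. Hence $\tau_i$ is nonincreasing in $\lambda_j$ for all $j\ne i$.

Let $R=\max_j\check\lambda_j/\lambda_j$, attained at $j=i$. Then $\check\lambda/R\le\lambda$ coordinatewise, with equality at $i$. Since $\tau$ is invariant under scaling,

$$\tau_i(\check\lambda)=\tau_i(\check\lambda/R)\ge\tau_i(\lambda).$$

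Therefore $R\le\widetilde\mu_i/\mu_i\le1+\epsilon$. Exchanging the roles of $\lambda$ and $\check\lambda$ gives the lower bound. $\square$

## A Supplementary material: missing proofs

### A.1 Proof of Lemma 7

If $\rho>\sqrt n/2$, then $\|Z\|\le3\rho$, and (9) is immediate. So assume $\rho\le\sqrt n/2$. Then $ZZ^T$ is invertible and $\|Z\|\le\frac32\sqrt n$.

For $a\le d$, multiply $Z^TAZv_a=\ell_av_a$ on the left by $(ZZ^T)^{-1}Z$. Rearranging gives

$$(I-A/\widehat\lambda_a)Zv_a=\big(Z-n(ZZ^T)^{-1}Z\big)v_a .$$

The matrix on the right has singular values $|\sigma-n/\sigma|\le3\rho$, where $\sigma$ runs over the singular values of $Z$. The $v_a$ are orthonormal, so the first bound in (8) follows.

By the min-max principle, $(\sqrt n-\rho)^2\le\ell_a/\lambda_a\le(\sqrt n+\rho)^2$. Thus $|\widehat\lambda_a/\lambda_a-1|\le3\rho/\sqrt n$. In the identity

$$1-\frac{\lambda_i}{\lambda_a}=\frac{\widehat\lambda_a}{\lambda_a}\Big(1-\frac{\lambda_i}{\widehat\lambda_a}\Big)+\Big(1-\frac{\widehat\lambda_a}{\lambda_a}\Big),$$

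the ratio $\widehat\lambda_a/\lambda_a$ depends only on the column. Hence

$$\big\|\big((1-\lambda_i/\lambda_a)Y_{ia}\big)_{i,a\le d}\big\|\le C\rho. \tag{13}$$

Since $\eta\|Z\|\le\frac32\sqrt d$, the second bound in (8) follows.

Let $Y'=(Y_{ia})_{a\le k<i}$, so that $\|Y'\|=\|Z_\downarrow P\|$. By (8),

$$C\rho\ge\|(1+\eta)Y'-A_\downarrow Y'A_\uparrow^{-1}\|\ge(\eta+\gamma)\|Y'\|.$$

Let $Y''=(Y_{ia})_{i\le k<a\le d}$, so that $\|Y''\|=\|Z_\uparrow(I-P)\|$. By (13),

$$C\rho\ge\|A_\uparrow Y''A_\downarrow^{-1}-Y''\|\ge(\lambda_k/\lambda_{k+1}-1)\|Y''\|\ge\gamma\|Y''\|.$$

This proves (9). $\square$

### A.2 Proof of Proposition 5

It suffices to simulate one message from $k$ samples. Write the two blocks of the data matrix as $\sqrt\Lambda\,Z_\uparrow$ and $X_0$, where the columns of $X_0$ have law $N(0,A_0)$. Then $P$ is the top-$k$ projection of $Z_\uparrow^TZ_\uparrow+\Lambda^{-1}X_0^TX_0$. Define

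$$\varphi_\Lambda(Z_\uparrow,X_0)=\big(Z_\uparrow PZ_\uparrow^T,\ X_0PZ_\uparrow^T\big).$$

Up to known factors, these are the first $k$ columns of $\widehat A_k$. With probability tending to one, the first block is invertible. In that case these columns determine the rank-$k$ matrix $\widehat A_k$, and hence the message up to its random signs.

On the set where $Z_\uparrow$ has rank $k$, the projection $P$ is smooth in $(Z_\uparrow,X_0,1/\Lambda)$ near $1/\Lambda=0$. So $\varphi_\Lambda$ converges locally in $C^1$ to

$$\varphi_\infty=\big(Z_\uparrow Z_\uparrow^T,\ X_0Z_\uparrow^T\big).$$

This limit is a submersion into $\mathrm{Sym}_k\times\mathbb R^{(d-k)\times k}$.

It follows that the laws converge in total variation. Indeed, on a small ball we can append fixed linear coordinates that make $\varphi_\infty$ a diffeomorphism onto its image. The same coordinates work for $\varphi_\Lambda$ when $\Lambda$ is large. The change of variables formula and Scheffé's lemma then give convergence on that ball. Finitely many disjoint balls of this kind cover all but an arbitrarily small probability.

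Finally, $\varphi_\infty$ has the law of $(G,SG^{1/2})$. Here $G=Z_\uparrow Z_\uparrow^T$, and $S$ is independent of $G$ and has $k$ independent $N(0,A_0)$ columns. The law of $G$ does not depend on $A_0$, so this pair can be generated from $k$ samples. $\square$
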